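# Bundling with cutting plane oracles: a short convergence proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short convergence proof for Noll's bundle method for locally Lipschitz functions. If the cutting plane oracle is strict and the working models lie below a first-order model, then every accumulation point of the serious iterates is critical, provided the ternary test of the method is omitted, is successful a bounded number of times per inner loop, or is given an arbitrarily small positive margin. An example in the plane shows that the original statement, which has no such proviso, is false.

**Keywords.** Non-smooth optimization, bundle method, strict oracle, proximity control.
**AMS classification.** 49J52, 90C26, 65K05.

## 1 Introduction

This note concerns the program

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

with a locally Lipschitz objective $f$. A point $\bar x$ is *critical* if $0\in\partial f(\bar x)$, where $\partial f$ denotes the Clarke subdifferential. Expanding on joint work with Prot and Rondepierre [11], Noll [8] proposed a bundle method for (1) whose cutting planes come from an abstract oracle. His main result [8, Theorem 1] states that all accumulation points of the serious iterates are critical if the oracle is strict, the initial level set is bounded, and the proximity control parameter $\tau$ is capped at the start of each inner loop. The theorem is applied in [3]. Related methods treat inexact data [9], Hilbert spaces [6] and trust regions [10].

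The proof in [8] takes three lemmas for the inner loop, two of which rest on [11]. It then runs through nested case distinctions on subsequences of aggregate subgradients. We replace all of this by a single estimate, Lemma 1. Near a non-critical point the predicted decrease is at least of order $1/\tau$, while the step length is at most of order $1/\tau$. Strictness then keeps $\tau$ bounded, so that each serious step near that point gains a fixed amount. This cannot happen infinitely often.

The statement needs one correction. The method doubles $\tau$ on the basis of a *secondary* and a *ternary* test. With the ternary test exactly as in [8], the theorem is false, as we show in section 8. We prove it whenever the number of ternary doublings per inner loop is bounded, which includes the method without that test. We also prove it with no such bound when the threshold $0$ in the test is replaced by any $\beta>0$. No hypothesis is added on $f$, the oracle or the working models, and the level set need not be bounded. If the ternary test is omitted or $\beta>0$, the cap on $\tau$ can be removed as well (section 7), a result obtained in [8, Theorem 2] for strong oracles without the ternary test.

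The ingredients are classical. The plan of the proof, and the trapping argument of section 7, come from trust region theory; see [1], and [4] for the non-smooth case. Bounding the predicted decrease by testing along a segment is familiar from convex bundle methods [12, Ch. 7], [5]. The aggregation argument in Lemma 3 goes back to [7, 2]. Our contribution is to combine these so that no limits of aggregate subgradients are needed, and to settle the role of the ternary test.

## 2 Models and oracles

Throughout, $x^1$ is the starting point and $\Omega=\{x: f(x)\le f(x^1)\}$. The two notions below are those of [8].

**Definition 1.** *A first-order model of $f$ on $\Omega$ is a function $\phi:\mathbb R^n\times\Omega\to\mathbb R$, convex in its first argument, with the following properties for $x\in\Omega$.*

- $(M_1)$ *$\phi(x,x)=f(x)$ and $\partial_1\phi(x,x)\subset\partial f(x)$.*
- $(M_2)$ *$f(y)\le\phi(y,x)+\mathrm o(\|y-x\|)$ as $y\to x$.*
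- $(M_3)$ *$\phi$ is jointly upper semicontinuous.*

**Definition 2.** *A strict cutting plane oracle assigns an affine function $m_{k,z,x}$ to each $(k,z,x)\in\mathbb N\times\mathbb R^n\times\Omega$. Its coefficients are bounded on bounded sets of $(z,x)$, uniformly in $k$, and the following hold.*

- $(C_1)$ *$m_{k,x,x}(x)=f(x)$ and $\nabla m_{k,x,x}\in\partial f(x)$.*
- $(\widehat C_2)$ *For $\bar x\in\Omega$ and $\epsilon>0$ we have $f(z)\le m_{k,z,x}(z)+\epsilon\|z-x\|$ for all $k$, and all $z\in\mathbb R^n$, $x\in\Omega$ close enough to $\bar x$.*
- $(C_3)$ *If $z_i\to z$, $y_i\to y$, $x_i\to x$, then $\limsup_i m_{k_i,z_i,x_i}(y_i)\le m_{l,z',x}(y)$ for some $l$ and some $z'$ bounded in terms of $x,y,z$.*

*The oracle is strong if the error term in $(\widehat C_2)$ is $\mathrm O(\|z-x\|^2)$.*

In [8], axiom $(\widehat C_2)$ is written in the equivalent sequential form. Axioms $(M_2)$, $(C_1)$ and $(C_3)$ play no part in our convergence proof. We list them because the example in section 8 has to satisfy them.

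## 3 Algorithm

We fix a strict oracle and a first-order model $\phi$. An inner loop takes place at a serious iterate $x=x^j$, with symmetric matrices $Q=Q_j$ and $P=P_j$ satisfying

$$-qI\preceq Q\preceq qI,\qquad c^2I\preceq P\preceq C^2I. \tag{2}$$

We drop $j$ from the notation while it is fixed. At inner counter $k$ we have a convex *working model* $\phi_k\le\phi(\cdot,x)$ and a parameter $\tau_k>0$ with $H_k:=Q+\tau_kP\succ0$. Writing $\|d\|_H^2=d^\top Hd$, put

$$\Phi_k(y)=\phi_k(y)+\tfrac12(y-x)^\top Q(y-x),\qquad \psi_k(y)=\phi_k(y)+\tfrac12\|y-x\|_{H_k}^2 .$$

The *trial step* $y^{k+1}$ is the minimizer of $\psi_k$. The cutting plane at this step and its second-order version are

$$m_{k+1}=m_{k,y^{k+1},x},\qquad M_{k+1}(y)=m_{k+1}(y)+\tfrac12(y-x)^\top Q(y-x).$$

The working models obey three rules.

- *Exactness.* $\phi_k(y)\ge f(x)+g^\top(y-x)$ for some $g\in\partial f(x)$ and all $y$. In particular $\phi_k(x)=f(x)$.
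- *Cutting plane.* $\phi_{k+1}\ge m_{k+1}$.
- *Aggregation.* $\phi_{k+1}\ge m^*_{k+1}$, where $m^*_{k+1}(y)=\phi_k(y^{k+1})+(x-y^{k+1})^\top H_k(y-y^{k+1})$.

The *predicted decrease* and the two control quotients are

$$\delta_k=f(x)-\Phi_k(y^{k+1}),\qquad \rho_k=\frac{f(x)-f(y^{k+1})}{\delta_k},\qquad \widetilde\rho_k=\frac{f(x)-M_{k+1}(y^{k+1})}{\delta_k}.$$

**Algorithm 1.** Parameters: $0<\gamma<\widetilde\gamma<\Gamma<1$, $-\infty\le\widehat\gamma<1$, $\beta\ge0$, $q>0$, $0<c<C$, $q/c^2<T_0<\infty$, $0<T\le\infty$.

1. **Start.** Choose $Q_1,P_1$ as in (2) and $\tau_1^\sharp>0$ with $Q_1+\tau_1^\sharp P_1\succ0$. Put $j=1$.
2. **New inner loop.** Stop if $x^j$ is critical. Otherwise put $k=1$, $\tau_1=\tau_j^\sharp$, and choose $\phi_1$.
3. **Trial step.** Compute $y^{k+1}$. If $\rho_k\ge\gamma$, put $x^{j+1}=y^{k+1}$ and $k_j=k$, and go to step 5.
4. **Null step.** Put $\tau_{k+1}=2\tau_k$ if one of the conditions
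$$\widetilde\rho_k\ge\widetilde\gamma\quad\text{(secondary test)},\qquad\qquad \beta<\widetilde\rho_k<\widetilde\gamma\ \text{ and }\ \rho_k/\widetilde\rho_k<\widehat\gamma\quad\text{(ternary test)}$$
holds, and $\tau_{k+1}=\tau_k$ otherwise. Build $\phi_{k+1}$, increase $k$, and return to step 3.
5. **Memory.** Choose $Q_{j+1},P_{j+1}$ as in (2). Put $\tau^\sharp_{j+1}=\min\{\tau_k,T\}$ if $\rho_k<\Gamma$, and $\tau^\sharp_{j+1}=\min\{\tau_k/2,T\}$ otherwise. If needed, raise $\tau^\sharp_{j+1}$, not beyond $T_0$, so that $Q_{j+1}+\tau^\sharp_{j+1}P_{j+1}\succ0$. Increase $j$ and return to step 2.

For $\beta=0$ this is Algorithm 1 of [8], where the condition $\widetilde\rho_k>0$ is written as $M_{k+1}(y^{k+1})<f(x)$. The constant $T_0$ only records that the correction in step 5 stays bounded, which is also used there. Our convergence results need one of the following two conditions.

- $(T_1)$ *There is $N\ge0$ such that the ternary test doubles $\tau$ at most $N$ times in each inner loop.*
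- $(T_2)$ *$\beta>0$.*

Condition $(T_1)$ holds with $N=0$ if $\widehat\gamma=-\infty$. It may also be enforced by suspending the test after $N$ doublings, and the proofs apply unchanged to that variant. When we work under $(T_2)$, the symbol $N$ stands for $0$.

**Remark 1.** That $\phi_k$ lies below a first-order model is part of the definition of a working model [8, Definition 4]. Noll takes the upper envelope of the oracle planes as this model, and we allow any model. Contrary to an assertion in [8, section 4.5], the requirement does not follow from the oracle axioms. For $L$-Lipschitz $f$, the planes $f(x)+L(z-x)^\top(\cdot-x)/\|z-x\|$, together with a Clarke tangent for $z=x$, form a strict oracle whose envelope $f(x)+L\|\cdot-x\|$ violates $(M_1)$ at non-critical points. The later axioms of [10] exclude this.

## 4 Behaviour near a non-critical point

The whole analysis rests on the following estimate.

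**Lemma 1.** *Let $\bar x\in\Omega$ be non-critical and let $\epsilon>0$. There are an open ball $U$ centred at $\bar x$ and constants $\sigma,\theta,\bar\tau>0$ such that every trial step at a serious iterate $x\in U\cap\Omega$ satisfies*

$$\delta_k\ge\frac{\sigma}{1+\tau_k}, \tag{3}$$

*and, if $\tau_k\ge\bar\tau$, also*

$$\delta_k\ge\theta\|y^{k+1}-x\|\qquad\text{and}\qquad \widetilde\rho_k-\rho_k<\epsilon. \tag{4}$$

**Proof:** i) By $(M_1)$, the point $\bar x$ does not minimize $\phi(\cdot,\bar x)$, so $\phi(\bar x+h,\bar x)<f(\bar x)$ for some $h$. By $(M_3)$ and continuity of $f$, there are $\eta>0$ and a ball $U$ with $\phi(x+h,x)\le f(x)-\eta$ for $x\in U\cap\Omega$. Convexity gives $\phi_k(x+th)\le\phi(x+th,x)\le f(x)-t\eta$ for $0\le t\le1$. Since $\Phi_k\le\psi_k$ and $y^{k+1}$ minimizes $\psi_k$,

$$\delta_k\ge f(x)-\psi_k(x+th)\ge t\eta-\tfrac12t^2(q+C^2\tau_k)\|h\|^2 .$$

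Fix $s\in(0,1]$ with $s\max\{q,C^2\}\|h\|^2\le\eta$, and take $t=s/(1+\tau_k)$. The right hand side is then at least $t\eta/2$. This is (3) with $\sigma=s\eta/2$.

ii) Let $L>0$ bound $\partial f$ on $U$, and put $d=y^{k+1}-x$. By exactness,

$$f(x)=\psi_k(x)\ge\psi_k(y^{k+1})\ge f(x)-L\|d\|+\tfrac12(c^2\tau_k-q)\|d\|^2 .$$

Choose $\bar\tau$ so large that $c^2\tau-q\ge\frac12c^2(1+\tau)$ for $\tau\ge\bar\tau$. For $\tau_k\ge\bar\tau$ we obtain

$$\|d\|\le\frac{K}{1+\tau_k},\qquad K=4L/c^2. \tag{5}$$

Together with (3) this gives $\delta_k\ge\theta\|d\|$, where $\theta=\sigma/K$.

iii) By (5), shrinking $U$ and increasing $\bar\tau$ brings $x$ and $y^{k+1}$ as close to $\bar x$ as we please, without changing $\theta$. By $(\widehat C_2)$ we can therefore arrange that, for $\tau_k\ge\bar\tau$,

$$(\widetilde\rho_k-\rho_k)\,\delta_k=f(y^{k+1})-M_{k+1}(y^{k+1})\le\tfrac14\epsilon\theta\|d\|+\tfrac12q\|d\|^2\le\tfrac12\epsilon\theta\|d\|\le\tfrac12\epsilon\,\delta_k. \qquad\square$$

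Taking $\bar x=x^j$ in (3) shows that $\delta_k>0$. Hence the quotients are well defined, serious steps decrease $f$, and all serious iterates stay in $\Omega$.

**Lemma 2.** *Assume $(T_1)$ or $(T_2)$, and let $\bar x\in\Omega$ be non-critical. Then $U,\sigma,\theta,\bar\tau$ in Lemma 1 can be chosen so that every inner loop at a serious iterate in $U$ satisfies*

$$\tau_k\le2^N\max\{\tau_1,2\bar\tau\}\quad\text{for all }k. \tag{6}$$

**Proof:** A secondary doubling requires $\widetilde\rho_k-\rho_k>\widetilde\gamma-\gamma$, and a ternary doubling requires $\widetilde\rho_k-\rho_k>(1-\widehat\gamma)\beta$. Apply Lemma 1 with $\epsilon=\widetilde\gamma-\gamma$ under $(T_1)$, and with $\epsilon=\min\{\widetilde\gamma-\gamma,(1-\widehat\gamma)\beta\}$ under $(T_2)$. By (4), at most $N$ doublings occur once $\tau_k\ge\bar\tau$. The first value $\tau_k\ge\bar\tau$, if there is one, is at most $\max\{\tau_1,2\bar\tau\}$. □

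## 5 Termination of the inner loop

**Lemma 3.** *Assume $(T_1)$ or $(T_2)$. Then the inner loop at a non-critical serious iterate $x$ is finite.*

**Proof:** Suppose it is infinite. By Lemma 2 with $\bar x=x$, the parameter $\tau_k$ is constant from some counter $k_0$ on. For $k\ge k_0$ we therefore have $H_k=H$ and $\widetilde\rho_k<\widetilde\gamma$, and by (3) the $\delta_k$ are bounded away from $0$.

Using aggregation and expanding the square, we get for all $y$ and $k\ge k_0$

$$\psi_{k+1}(y)\ge m^*_{k+1}(y)+\tfrac12\|y-x\|_H^2=\psi_k(y^{k+1})+\tfrac12\|y-y^{k+1}\|_H^2 .$$

Take $y=y^{k+2}$. The values $\psi_k(y^{k+1})$ are non-decreasing and at most $f(x)$, so $y^{k+2}-y^{k+1}\to0$. Taking $y=x$ shows that the trial steps are bounded. As the oracle is bounded, the functions $M_{k+1}$ have a common Lipschitz constant on a ball containing all trial steps. The cutting plane rule now gives

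$$\delta_{k+1}\le f(x)-M_{k+1}(y^{k+2})=\widetilde\rho_k\delta_k+\mathrm o(1)\le\widetilde\gamma\,\delta_k+\mathrm o(1).$$

Since $\widetilde\gamma<1$, this forces $\delta_k\to0$, a contradiction. □

## 6 Convergence of the serious iterates

**Theorem 1.** *Let $f$ be locally Lipschitz. Run Algorithm 1 with a strict oracle on $\Omega$, working models below a first-order model, and $T<\infty$. Assume $(T_1)$ or $(T_2)$. Then either the algorithm stops at a critical point, or it generates infinitely many serious iterates, and each of their accumulation points is critical.*

**Proof:** By Lemma 3 we may assume that the sequence $x^j$ is infinite. Let $\bar x$ be a non-critical accumulation point, and take $U,\sigma,\theta,\bar\tau$ from Lemma 2. The acceptance test and (3) give

$$f(x^j)-f(x^{j+1})\ge\frac{\gamma\sigma}{1+\tau_{k_j}}\qquad\text{whenever }x^j\in U, \tag{7}$$

where $\tau_{k_j}$ is the last parameter of the $j$th inner loop. The left hand side tends to $0$, because $f(x^j)$ decreases to $f(\bar x)$. Hence $\tau_{k_j}\to\infty$ along the infinitely many $j$ with $x^j\in U$. But $\tau_j^\sharp\le\max\{\tau_1^\sharp,T,T_0\}$ for all $j$, so these $\tau_{k_j}$ are bounded by (6). This is a contradiction. □

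**Remark 2.** The proof needs $(T_1)$ only along one subsequence converging to $\bar x$. For the unmodified method of [8] with $T<\infty$, an accumulation point is therefore critical unless the number of ternary doublings per inner loop tends to infinity along every subsequence converging to it. Section 8 shows that this exception does occur.

## 7 Convergence without the safeguard

The same estimates allow $\tau$ to be carried from one inner loop to the next without a cap.

**Theorem 2.** *The conclusion of Theorem 1 remains true for $T=\infty$, with a strict oracle and working models below a first-order model, if $\widehat\gamma=-\infty$ or $\beta>0$.*

**Proof:** Here $N=0$. Let $\bar x$ be a non-critical accumulation point, and let $r$ be the radius of $U$. As before, (7) shows that $\tau_{k_j}\to\infty$ along the indices with $x^j\in U$. For large $j$ with $x^j\in U$, estimate (4) therefore gives $\gamma\theta\|x^{j+1}-x^j\|\le f(x^j)-f(x^{j+1})$. This implies $V_{j+1}\le V_j$, where

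$$V_j=\|x^j-\bar x\|+\frac{f(x^j)-f(\bar x)}{\gamma\theta}.$$

Now $V_j<r$ implies $x^j\in U$, and $V_j\to0$ along a subsequence. By induction, all $x^j$ lie in $U$ from some index on. From then on, (6) and step 5 give $\tau_{k_{j+1}}\le\max\{\tau_{k_j},T_0,2\bar\tau\}$. So $\tau_{k_j}$ is bounded, a contradiction. □

## 8 An example

We now show that $(T_1)$ and $(T_2)$ cannot both be dropped. The objective is built on a sawtooth. A different sawtooth with a strict model appears in [10, Example 2.11].

**Proposition 1.** *Let $\beta=0$ and $0<\widehat\gamma<1$. There are a Lipschitz function $f:\mathbb R^2\to\mathbb R$ with bounded level sets, a strong oracle whose upper envelope is a first-order model, and a run of Algorithm 1 with $T<\infty$ whose serious iterates converge to a non-critical point.*

**Proof:** i) *The objective.* Let $D=\{0\}\cup\{2^{-i}:i=0,1,\dots\}$, and put

$$F_p(u,v)=p+4|u-p|+|v|,\qquad f(u,v)=\min_{p\in D}F_p(u,v)=:s(u)+|v| .$$

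Then $s(u)\ge|u|$, with equality on $D$. In particular the level sets are bounded. We have $s(u)=-4u$ for $u\le0$, $s(u)=4u-3$ for $u\ge1$, and $s(u)=\min\{4u-3p,\,10p-4u\}$ between consecutive points $p<2p$ of $D$. So at every $u$, either $s$ is locally affine and only one $p$ is active, or $\partial s(u)=[-4,4]$. The second case includes $u=0$. Moreover $\partial f(u,v)=\partial s(u)\times\partial|\cdot|(v)$.

ii) *The model.* Put $\phi(y,x)=\max\{F_p(y):p\in D,\ F_p(x)=f(x)\}$. This function is convex in $y$, and $\phi(x,x)=f(x)$. In the first case of i) we have $\phi(\cdot,x)=f$ near $x$. In the second case, $\partial_1\phi(x,x)\subset[-4,4]\times\partial|\cdot|(v)=\partial f(x)$ for $x=(u,v)$. Thus $(M_1)$ holds. Axiom $(M_2)$ follows from $\phi(\cdot,x)\ge f$, and $(M_3)$ from compactness of $D$ and continuity of $(p,y)\mapsto F_p(y)$. For $x$ on the axis $u=0$ we have $\phi(\cdot,x)=F_0$.

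iii) *The oracle.* Put

$$t_k=2^{-k-1},\qquad x^j=(0,1+t_j),\qquad z^{j,k}=x^j+t_k(1,-1).$$

Since $t_k\in D$, we have $f(z^{j,k})=f(x^j)$. The tangent of $\phi(\cdot,x^j)$ at $z^{j,k}$ is $\ell(u,v)=4u+v$, and $\ell(z^{j,k})=f(x^j)+3t_k$.

At $(k,z,x)$ let the oracle return a tangent of $\phi(\cdot,x)$ at $z$, except at the triples $(k,z^{j,k},x^j)$ with $k\le j$. There it returns

$$\ell_k=\ell-3t_k-t_k^2 .$$

The oracle is bounded and satisfies $(C_1)$. It is strong, because tangents satisfy $m_{k,z,x}(z)\ge f(z)$, while $f(z^{j,k})-\ell_k(z^{j,k})=t_k^2=\frac12\|z^{j,k}-x^j\|^2$.

All oracle planes lie below $\phi(\cdot,x)$, and for each $(z,x)$ a tangent is returned for all counters but at most one. Hence $(C_3)$ follows from $(M_3)$, with $z'=y$. For the same reason, the upper envelope of the planes drawn in a sufficiently large ball is the polyhedral function $\phi(\cdot,x)$.

iv) *The run.* Take $Q_j=0$, $P_j=I$, $q=c=1$, $C=2$ and $T=\tau_1^\sharp=4$. At $x^j$ use the exactness plane $e(u,v)=v-u$, whose gradient lies in $\partial f(x^j)=[-4,4]\times\{1\}$. Let the working model be the maximum of $e$ and all cutting planes drawn in the current inner loop.

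Suppose the $j$th inner loop starts at $x^j$ with $\tau_1=4=1/t_1$. We claim that $\tau_k=1/t_k$ and $y^{k+1}=z^{j,k}$ for $k\le j+1$. Suppose that $\tau_k=1/t_k$ and $\phi_k=\max\{e,\ell_1,\dots,\ell_{k-1}\}$. The point $z^{j,k}$ minimizes $e+\frac{\tau_k}2\|\cdot-x^j\|^2$, and

$$\ell_i(z^{j,k})-e(z^{j,k})=5t_k-3t_i-t_i^2<0\qquad\text{for }i<k.$$

So $y^{k+1}=z^{j,k}$, the aggregate plane is $e$, and $\delta_k=2t_k$, $\rho_k=0$. If $k\le j$, the oracle returns $\ell_k$. Then $\widetilde\rho_k=t_k/2>0$ and $\rho_k/\widetilde\rho_k=0<\widehat\gamma$, so one of the two tests doubles $\tau_k$. The claim follows by induction.

At $k=j+1$ the oracle returns $\ell$. Then $\widetilde\rho_k=-3/2$, and $\tau$ is not changed. The next working model is $v+\max\{-u,4u\}$, and its trial step is $x^j-(0,t_{j+1})=x^{j+1}$. This step is accepted with $\rho_{j+2}=1$, and step 5 gives $\tau^\sharp_{j+1}=4$.

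The serious iterates are therefore the points $x^j$. They converge to $(0,1)$, where $\partial f(0,1)=[-4,4]\times\{1\}$ does not contain $0$. □

**Remark 3.** If the oracle returns $\ell_k$ at $(k,z^{1,k},x^1)$ for every $k$, then the first inner loop never ends, whatever the value of $T$. This contradicts [8, Lemmas 5 and 6]. The faulty step is part (iii) of the proof of Lemma 5 there, which is repeated in estimate (26) of [8]. It asserts that $g^\top d\ge0$ for the gradient $g$ of the exactness plane whenever the difference quotients of $f$ along the trial direction $d$ are asymptotically non-negative. Clarke's calculus gives this only for some $g\in\partial f(x)$. In our example the quotients vanish, while $g^\top d=-\sqrt2$.

**Remark 4.** The display in [8, section 4.6] has $M_{k+1}(y^{k+1})>f(x)$ in the ternary test, whereas the algorithm and the proofs there have the opposite inequality. That reading fails too: the endless loop of Remark 3 recurs with $\ell_k=\ell-3t_k+t_k^2$.

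## 9 Conclusion

For strict oracles and working models below a first-order model, convergence of Noll's method follows from two bounds near a non-critical point, one on the predicted decrease and one on the step length. The ternary test is compatible with this argument if it acts a bounded number of times per inner loop or has a positive margin. Without such a restriction it can drive $\tau$ to infinity and stall the method at a non-critical point.

## References

[1] A.R. Conn, N.I.M. Gould, Ph.L. Toint. Trust-Region Methods. SIAM, Philadelphia, 2000.

[2] R. Correa, C. Lemaréchal. *Convergence of some algorithms for convex minimization.* Math. Programming, vol. 62, 1993, pp. 261–275.

[3] M.N. Dao, J. Gwinner, D. Noll, N. Ovcharova. *Nonconvex bundle method with application to a delamination problem.* Comput. Optim. Appl., vol. 65, 2016, pp. 173–203.

[4] J.E. Dennis, S.-B. Li, R.A. Tapia. *A unified approach to global convergence of trust region methods for nonsmooth optimization.* Math. Programming, vol. 68, 1995, pp. 319–346.

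[5] M. Díaz, B. Grimmer. *Optimal convergence rates for the proximal bundle method.* SIAM J. Optim., vol. 33, 2023, pp. 424–454.

[6] L. Hertlein, M. Ulbrich. *An inexact bundle algorithm for nonconvex nonsmooth minimization in Hilbert space.* SIAM J. Control Optim., vol. 57, 2019, pp. 3137–3165.

[7] K.C. Kiwiel. *An aggregate subgradient method for nonsmooth convex minimization.* Math. Programming, vol. 27, 1983, pp. 320–341.

[8] D. Noll. *Cutting plane oracles to minimize non-smooth non-convex functions.* Set-Valued Var. Anal., vol. 18, 2010, pp. 531–568. Our references to its statements and numbering follow the author's manuscript.

[9] D. Noll. *Bundle method for non-convex minimization with inexact subgradients and function values.* In: Computational and Analytical Mathematics, Springer, 2013.

[10] D. Noll. *Cutting plane oracles for non-smooth trust-regions.* arXiv:1905.06797, 2019.

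[11] D. Noll, O. Prot, A. Rondepierre. *A proximity control algorithm to minimize non-smooth and non-convex functions.* Pacific J. Optim., vol. 4, 2008, pp. 569–602.

[12] A. Ruszczyński. Nonlinear Optimization. Princeton University Press, 2006.
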